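# Worst-Case Complexity of the Penalized Dual Algorithm for Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Penalized Dual algorithm of Pilla, Bartolucci and Lindsay (2006) fits mixture weights by Newton steps that update log-scale residuals and a penalty parameter together. In their experiments it converged linearly. We ask how much of this speed can be guaranteed. We consider all implementations that start at the prescribed point, take at most a full Newton step, never fall below the initial objective value, and neither lower nor more than double the penalty parameter in one step. For every large sample size $n$, we construct a problem with four support vectors and three distinct observations on which all of them need $\Omega(\sqrt n)$ steps to come within a fixed tolerance of the maximum loglikelihood. If the penalty parameter is always selected automatically, they need $\Omega(n/\log n)$ steps. These bounds also hold for trivariate normal mixtures with fixed support. Conversely, automatic selection with an explicit damping factor solves every fixed support problem in $O(n\log n)$ steps, apart from a factor polylogarithmic in the number of support vectors. On our example, a geometric schedule needs only $O(\sqrt n\log n)$ steps.

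## 1 Introduction

A nonparametric maximum likelihood estimator of a mixing distribution is usually computed by choosing a large set of support vectors and maximizing over their weights. The EM algorithm is reliable but slow for this problem. Pilla, Bartolucci and Lindsay (2006), henceforth PBL, proposed to solve the dual problem instead, replacing its constraints by a power penalty.

The distinctive feature of their method is that the exponent $\gamma$ of the penalty is one more variable in Newton's method, so that no schedule for it is needed. On their mortality data the algorithm took 25 to 27 steps as the support set grew from 10 to about 1000 points, while EM took up to 113,081. PBL describe its convergence as linear and that of EM as sublinear. They also report that automatic selection of $\gamma$ was more efficient than the schedules they tried.

This article shows that these observations do not extend to worst-case guarantees. The obstruction is already present when the dual problem has three variables, and it applies to a class of step size rules broad enough to include rules that know the solution.

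### 1.1 Statistical Framework

Let $\mathbf y_i$ be the $d$ distinct observations, with counts $n_i$ and frequencies $a_i=n_i/n$. Fix support vectors $\boldsymbol\theta_1,\dots,\boldsymbol\theta_m$ and write $f_{ji}=f_{\boldsymbol\theta_j}(\mathbf y_i)\ge0$. We assume that every row and column of $(f_{ji})$ has a positive entry. The *fixed support problem* is to maximize
$$l(\pi)=\sum_i n_i\log g_i,\qquad g_i=\sum_j\pi_jf_{ji},$$
over probability vectors $\pi$. Let $\widehat\pi$ be a maximizer, with fitted values $\widehat g_i$. By concavity,
$$l(\widehat\pi)-l(\pi)\le\Psi(\pi):=\max_j\sum_in_i\left(f_{ji}/g_i-1\right).\tag{1}$$
PBL stop when $\Psi\le\tau$, with $\tau=0.005$.

The dual problem (Lindsay, 1983) maximizes $\sum_ia_i\log w_i$ subject to $p_j:=\sum_if_{ji}w_i\le1$ for all $j$. Its value is $\widehat{\mathcal K}=\sum_ia_i\log(a_i/\widehat g_i)$. With $z_i=\log w_i$, the *Penalized Dual objective* is
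$$\mathcal K(z,\gamma)=\sum_ia_iz_i-\frac1\gamma\sum_jp_j^{\gamma}.$$
The algorithm starts from its maximizer at $\gamma=1$, namely
$$\gamma=1,\qquad w_i=a_i\Big/\sum_jf_{ji}.\tag{2}$$
At any iterate, mixture weights are given by the *candidate estimator* $\pi_j^\dagger\propto p_j^{\gamma-1}$ or by the *Penalized Dual estimator* $\pi_j^\star\propto p_j^\gamma$.

### 1.2 Main Results

In this summary the tolerance $\tau$ is fixed.

1. Section 2 defines *admissible runs*. They comprise Algorithm 2 of PBL, under safeguards on the step size, together with predictor–corrector variants that use other schedules for $\gamma$.

2. Section 3 constructs problems with $m=4$ and $d=3$. An admissible run of $N$ steps, of which $N_0$ are not automatic, can reach the tolerance on these problems only if
$$N(N_0+\log n)\ge c_\tau n .$$
Hence $N=\Omega(\sqrt n)$ in all cases, and $N=\Omega(n/\log n)$ under automatic selection.

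3. Section 4 shows that damped automatic steps solve every problem in $O(n\log n)$ steps, up to a factor polylogarithmic in $m$. For bounded $m\ge4$, the best worst-case complexity of admissible automatic selection is therefore $n^{1+o(1)}$.

4. Section 4 also shows that a geometric schedule solves our example in $O(\sqrt n\log n)$ steps. On these data, automatic selection is quadratically slower than a simple schedule, up to logarithms.

Section 5 discusses the scope of the results. All proofs are in the Appendix.

### 1.3 Relevant Literature

Two classical guarantees provide the comparison. EM started from uniform weights reaches the tolerance in $O(n\log m/\tau)$ steps, by the inequalities of Csiszár and Tusnády (1984). For fixed $m$ and $d$, barrier methods need $O(\log(n/\tau))$ Newton steps (Nesterov and Nemirovskii, 1994). Thus admissible automatic selection has essentially the guarantee of EM, and can be exponentially slower than a barrier method.

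Later algorithms for mixture likelihoods use interior point methods (Koenker and Mizera, 2014), sequential quadratic programming (Kim et al., 2020) or augmented Lagrangians (Zhang et al., 2022). Polyanskiy and Sellke (2025) certify the univariate normal estimator after a data-dependent amount of work. We know of no earlier upper or lower bound on the number of steps of the Penalized Dual algorithm.

In the coordinates $z$, the power penalty is an exponential penalty for a convex program. The trajectories of exponential penalties, and locally superlinear methods for following them, were studied by Cominetti and San Martín (1994) and Cominetti and Dussault (1994). Those results are asymptotic for a fixed problem.

Known lower bounds for Newton-type methods concern other settings. Those for barrier methods (Allamigeon et al., 2018, 2022) let the dimension grow. Slow or nonconvergent Newton iterations in low dimension (Cartis et al., 2010; Jarre and Toint, 2016; Bolte and Pauwels, 2022) use objectives built for the purpose. Here the form of the objective is prescribed and its dimension is fixed.

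The observation that tangent steps overshoot a curved constraint goes back to Maratos (1978). Our contribution is to force a long passage along such a constraint at a large penalty, and to prove that no admissible choice of steps avoids it. The upper bounds adapt the standard idea of short-step path following.

## 2 The Class of Penalized Dual Algorithms

Algorithm 2 of PBL takes Newton steps in $(z,\gamma)$ jointly (its Step 2) and then in $z$ alone (its Step 3). The step size is required to keep $\mathcal K$ increasing and is otherwise unspecified. The following definition covers both kinds of step.

**Definition 1 (Newton step).** Let $\gamma\ge1$. The step from $(z,\gamma)$ with *damping factor* $t$ and *relative increment* $h$ moves to $(z+\zeta,(1+h)\gamma)$, where
$$t\,\nabla_z\mathcal K+(\nabla^2_{zz}\mathcal K)\,\zeta+h\gamma\,\nabla^2_{z\gamma}\mathcal K=0.\tag{3}$$
The step is *automatic* if also
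$$t\,\partial_\gamma\mathcal K+(\nabla^2_{z\gamma}\mathcal K)^T\zeta+h\gamma\,\partial^2_\gamma\mathcal K=0.\tag{4}$$

The matrix $\nabla^2_{zz}\mathcal K$ is negative definite, so (3) determines $\zeta$. A joint Newton step damped by $t$ is automatic. The choice $h=0$ gives a damped Newton step at fixed $\gamma$, and $t=0$ gives a pure predictor step.

**Definition 2 (Admissible run).** A sequence of Newton steps starting from (2) is *admissible* if every step has $0\le t\le1$ and $0\le h\le1$, and $\mathcal K$ never falls below its initial value.

The values of $t$ and $h$ may depend on the problem in any way, and the different kinds of step may be interleaved freely.

*Remark 1.* The bounds on $t$ and $h$ are our assumptions; PBL do not state them. The bound on $h$ is inactive at a maximizer of $\mathcal K(\cdot,\gamma)$, where an automatic step has $0\le h\le t/2$ by (A.2) and (A.17). Elsewhere some safeguard is called for, because the joint concavity asserted in Theorem 6 of PBL does not hold globally. For $d=m=1$ and $f_{11}=1$, the Hessian of $\mathcal K$ has determinant $2\gamma^{-2}e^{2\gamma z}(1-\gamma z)$, which changes sign.

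## 3 A Mixture Problem with Two Rare Observations

### 3.1 Construction

Let $\varepsilon$ be a small absolute constant. Index the observations by $i=0,1,2$ and give them counts $(n-2k,k,k)$. Put
$$\alpha=k/n,\qquad b=\varepsilon\alpha,\qquad s=\varepsilon^2\alpha,$$
and take
$$(f_{ji})=\begin{pmatrix}1&b&3b\\ 1-s/2&b&3b\\ 1-s&4b&0\\ 0&1&1\end{pmatrix}.\tag{5}$$
Rescaling a column translates $z$ and changes neither the values $p_j$ along a run nor differences of loglikelihoods. After halving all entries and adding an unobserved category, (5) is a mixture of four categorical distributions.

Component 2 is a slightly worse copy of component 1, whereas component 3 is needed for a good fit. The following lemma quantifies this.

**Lemma 1.** *For all sufficiently small $\varepsilon$, and all $\alpha$ sufficiently small in terms of $\varepsilon$:*

*(a) every $\pi$ with $\pi_3\le\pi_2$ satisfies $l(\widehat\pi)-l(\pi)>ns/40$;*

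*(b) $\widehat\pi_3\ge1/10$.*

### 3.2 Lower Bounds on the Number of Steps

A short run never ranks these two components correctly.

**Theorem 2.** *There are absolute constants $\varepsilon,\alpha_0>0$ with the following property. Let $\alpha<\alpha_0$, and consider an admissible run on (5) with $N$ steps, all but at most $N_0$ of them automatic. If*
$$N\{N_0+\log(1/\alpha)\}\le\varepsilon^6/\alpha,\tag{6}$$
*then $p_3<p_2$ at every iterate. Moreover, at every iterate each of*
$$l(\widehat\pi)-l(\pi^\dagger),\qquad l(\widehat\pi)-l(\pi^\star),\qquad n\{\widehat{\mathcal K}-\mathcal K(z,\gamma)\}$$
*exceeds $\varepsilon^2k/40$.*

**Corollary 3.** *For each $\tau>0$ there is $c_\tau>0$ such that the following holds for all large $n$, on the problem (5) with $k=\lceil40\tau/\varepsilon^2\rceil$. If an admissible run brings $\pi^\dagger$ or $\pi^\star$ within $\tau$ of the maximum loglikelihood, or meets the rule $\Psi\le\tau$ for either of them, then $N(N_0+\log n)\ge c_\tau n$. In particular,*
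$$N=\Omega(\sqrt n),\qquad\text{and}\qquad N=\Omega(n/\log n)\ \text{ if }N_0=O(\log n).$$
*The same bounds hold for a mixture of trivariate normal densities with identity covariance and four fixed means, on a suitable sample of size $n$ with three distinct values.*

### 3.3 Geometric Interpretation

While $\gamma$ is much smaller than $1/\alpha$, the penalty barely distinguishes the first three components. Their contributions to the two rare observations balance, since $b+b+4b=3b+3b+0$. This keeps $z_1\approx z_2$. At the solution, however, $z_2-z_1$ is bounded away from zero. The iterates must therefore travel a fixed distance along the curve $e^{z_1}+e^{z_2}=1$, and they cannot begin until $\gamma$ is of order $1/\alpha$.

A step that changes $z_2-z_1$ by $q$ overshoots this curve by order $q^2$, while the Newton correction pulls back by at most order $t/\gamma$. Steps therefore have length $O(\sqrt\alpha)$ on average.

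An automatic step also increases $\log\gamma$ in proportion to $t$. All automatic steps together can then absorb an overshoot of only $O(\alpha\log(1/\alpha))$, which explains the stronger bound.

## 4 Convergence Properties: Matching Upper Bounds

The first result applies to every fixed support problem and does not involve $d$.

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. Let $0<\tau\le1$ and $\lambda=1+\log m$. Starting from (2), take automatic steps with $t=c\tau/(n\lambda^6)$ until $\gamma\ge2n\lambda/\tau$. These steps are well defined, are admissible and increase $\mathcal K$. Their number is at most*
$$C\lambda^8\,\frac n\tau\,\log\frac{2n\lambda}\tau,$$
*and the final candidate estimator satisfies $l(\widehat\pi)-l(\pi^\dagger)\le\tau$.*

The second result shows that a schedule does much better on our example.

**Theorem 5.** *Fix $\tau>0$ and consider (5) with $k=\lceil40\tau/\varepsilon^2\rceil$. There is $c_0>0$ such that, for all large $n$, the steps with $t=1$ and $h=c_0\sqrt\alpha$ reach $l(\widehat\pi)-l(\pi^\dagger)\le\tau$ within $O(\sqrt n\log n)$ steps. Up to that point they are admissible and increase $\mathcal K$.*

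## 5 Discussion

The small dimension of the dual problem makes each Newton step cheap, but it does not bound the number of steps. A table of three counts, described by $O(\log n)$ digits, can require $\Omega(\sqrt n)$ admissible steps. For admissible automatic selection, the upper and lower bounds differ by a factor of order $\log^2n$ when $m$ is bounded.

The example changes with $n$, so it does not exclude an eventual linear rate on a fixed data set. Our constants are far from optimized, and we do not claim that the effect is visible at ordinary sample sizes.

The proof uses the curvature of the constraints in the coordinates $z=\log w$ adopted by PBL. It does not cover Newton steps in $w$, steps outside the bounds of Definition 2, or changes in $\gamma$ made without the accompanying move (3). When all admissible schedules are allowed, our results place the worst-case exponent of $n$ between $1/2$ and $1$, and its exact value remains open.

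## Appendix: Technical Derivations

### A.1 The Newton Equations

Write
$$\ell_j=\log p_j,\qquad E_j=\gamma\ell_j,\qquad x_j=e^{E_j},\qquad \nu_{ji}=f_{ji}w_i/p_j .$$
Each $\nu_j=\nabla_z\ell_j$ is a probability vector. Differentiation gives
$$\nabla_z\mathcal K=a-\sum_jx_j\nu_j,\qquad \nabla^2_{zz}\mathcal K=-\sum_jx_j\{(\gamma-1)\nu_j\nu_j^T+\operatorname{diag}\nu_j\},\qquad \nabla^2_{z\gamma}\mathcal K=-\sum_jx_j\ell_j\nu_j,$$
$$\partial_\gamma\mathcal K=\gamma^{-2}\sum_jx_j(1-E_j),\qquad \partial_\gamma^2\mathcal K=-\gamma^{-3}\sum_jx_j(E_j^2-2E_j+2).$$
Put $\delta_j=\gamma\,\nu_j\cdot\zeta+hE_j$. Then (3) and (4) become, respectively,
$$\sum_jx_j\nu_{ji}\,(t+\delta_j+\zeta_i-\nu_j\cdot\zeta)=ta_i\quad\text{for each }i,\tag{A.1}$$
$$\sum_jx_jE_j\delta_j=(t-2h)\sum_jx_j(1-E_j).\tag{A.2}$$
A prime denotes the value after a step. With
$$\kappa_j=\log\sum_i\nu_{ji}e^{\zeta_i}-\nu_j\cdot\zeta\ge0,$$
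the exact updates are
$$\ell_j'=(1-h)\ell_j+\delta_j/\gamma+\kappa_j,\qquad E_j'=(1-h^2)E_j+(1+h)(\delta_j+\gamma\kappa_j).\tag{A.3}$$

### A.2 Proof of Lemma 1

Write $\pi_4=\alpha v$ and $M=1-\alpha v$. Then $l(\pi)/(n\alpha)-2\log\alpha$ equals
$$\frac{1-2\alpha}\alpha\log\{1-\alpha v-s(\pi_2/2+\pi_3)\}+\log\{(v+2\varepsilon M)^2-\varepsilon^2(M-3\pi_3)^2\}.$$
This is at most $-v/2+2\log(v+2\varepsilon)$, which is below $-3$ outside $1/10\le v\le20$. On that interval it converges uniformly, as $\alpha\to0$, to
$$-v-\varepsilon^2(\pi_2/2+\pi_3)+\log\{(v+2\varepsilon)^2-\varepsilon^2(1-3\pi_3)^2\}.$$
The maximum over $v$ is attained at $v+2\varepsilon=1+\{1+\varepsilon^2(1-3\pi_3)^2\}^{1/2}$. It equals $2\varepsilon-2+\log4-\varepsilon^2J+O(\varepsilon^4)$, where
$$J=\frac{(1-3\pi_3)^2}4+\frac{\pi_2}2+\pi_3=\frac29+\frac94\Big(\pi_3-\frac19\Big)^2+\frac{\pi_2}2 .$$
Thus $J$ has minimum $2/9$, and $\widehat\pi_3=1/9+O(\varepsilon)$ for small $\alpha$. This proves (b).

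If $\pi_2\ge\pi_3$, then $J\ge1/4+9\pi_3^2/4\ge1/4$. Since $1/4-2/9=1/36>1/40$, part (a) follows. ∎

### A.3 Proofs of the Lower Bounds

*Proof of Theorem 2.* The constants $c$, $C$ and those in $O(\cdot)$ are absolute. We choose $\varepsilon$ small in terms of them and then take $\alpha$ small. Terms $o(1)$ vanish as $\alpha\to0$, uniformly over runs and steps. Put
$$L=\log(1/\alpha),\quad \Lambda=L+\log(6\gamma),\quad \sigma=\gamma s,\quad \beta=\sigma e^{-\sigma/3},\quad \Gamma=\varepsilon/\alpha .$$
A step is *early* if it starts from $\gamma\le\Gamma$, that is, from $\sigma\le\varepsilon^3$. Otherwise it is *late*.

By (6), $N\le1/(\alpha L)$. Since $\gamma\le2^N$, we have $\alpha\Lambda=o(1)$. Because $h\gamma=\gamma'-\gamma$ and $\gamma'\le2\gamma$, comparison with integrals gives the following bounds on sums over steps:
$$\sum\beta h\le6,\quad \sum\frac h\gamma\le2,\quad \sum\frac{hL}\gamma e^{-L/\gamma}\le2,\quad \sum_{\rm early}\sigma h\le2\varepsilon^3,\quad \sum_{\rm late}\frac{h\Lambda}\gamma=O\Big(\frac L\Gamma\Big).\tag{A.4}$$

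The initial value of $\mathcal K$ is $-1-\log3+o(1)>-3$. Let $\ell=\max_j\ell_j$. Every $z_i$ is at most $\ell$, so admissibility gives $e^{\gamma\ell}/\gamma\le\ell+3$. If $\ell>0$, the left side is at least $\ell+\ell^2/2$, so $\ell<3$. Hence at every iterate
$$x_j\le6\gamma,\qquad p_j\le6.\tag{A.5}$$

Let $u=z_2-z_1$. Call an iterate *regular* if
$$|u|\le\varepsilon^2,\qquad x_4\ge3\alpha/2,\qquad -6\le E_1\le2000 .$$
The starting point has $u=0$, $x_4=2\alpha/(1+6b)$ and $x_1=1/3+o(1)$, so it is regular. We show by induction that all iterates are regular. Assume this up to some iterate. The sums below run over the steps leaving the iterates already known to be regular.

**Step 1: Estimates at a regular iterate.** Since $p_1\ge e^{-6}$, (A.5) gives $c\le w_0\le6$. Also $|E_4|\le\Lambda$. From
$$p_1-p_2=sw_0/2,\qquad p_1-p_3=sw_0+3b(w_2-w_1)=sw_0\{1+O(\varepsilon)\}$$
we obtain
$$E_1-E_2=\sigma\{1/2+O(\varepsilon)\},\qquad E_1-E_3=\sigma\{1+O(\varepsilon)\}.\tag{A.6}$$
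Both differences lie in $[\sigma/3,2\sigma]$.

For the step leaving this iterate, define
$$q=\zeta_2-\zeta_1,\qquad \omega=p_4\max_{i=1,2}|\zeta_i-\zeta_0| .$$
For $j\le3$ and $i=1,2$ we have $\nu_{ji}=O(bp_4)$, so $\nu_j\cdot\zeta=\zeta_0+O(b\omega)$. As $\gamma b=\sigma/\varepsilon$,
$$\delta_j-\delta_1=-h(E_1-E_j)+O(\sigma\omega/\varepsilon)\qquad(j=2,3).\tag{A.7}$$
Let $S=\sum_{j\le3}x_j\nu_{j0}$, which lies in $[x_1/2,3x_1]$. Equation (A.1) for $i=0$ gives
$$t+\delta_1=\frac{t(1-2\alpha)}S+\vartheta+O(\beta\omega/\varepsilon+b\omega),\qquad 0\le\vartheta\le8\beta h,\tag{A.8}$$
where $\vartheta=h\sum_{j=2,3}x_j\nu_{j0}(E_1-E_j)/S$. Adding the equations for $i=1,2$, and using (A.7) and (A.8) for the terms with $j\le3$, gives
$$x_4(t+\delta_4)=\alpha\{2t+O(\varepsilon t+\varepsilon\beta h+\beta\omega+\varepsilon\omega)\}.\tag{A.9}$$
In particular, $|\delta_1|+|\delta_4|=O\{t+h+(\beta/\varepsilon+\varepsilon)\omega\}$.

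By the definition of $\delta_j$,
$$\nu_4\cdot\zeta-\nu_1\cdot\zeta=(\delta_4-\delta_1+hE_1)/\gamma-h\ell_4 .$$
Moreover $|\zeta_i-\nu_4\cdot\zeta|\le|q|$ for $i=1,2$, and $\beta/(\varepsilon\gamma)\le b$. Therefore
$$\zeta_i-\zeta_0=-h\ell_4+O\{|q|+(t+h)/\gamma+\varepsilon\omega\}\qquad(i=1,2).\tag{A.10}$$
Multiplying by $p_4$ and absorbing the last term yields
$$\omega=O\{|q|+(t+h)/\gamma+hp_4|\ell_4|\}.\tag{A.11}$$
Here $p_4|\ell_4|$ is both $O(1)$ and $O(\Lambda/\gamma)$.

**Step 2: Early steps.** Put
$$U_j=p_j^{\gamma-1}(t+\delta_j+\zeta_1-\nu_j\cdot\zeta),\qquad Y=\sum_jx_j\nu_{j2}\ge x_4\nu_{42}\ge0.7\alpha .$$
Equations (A.1) for $i=1,2$ read $w_1\sum_jf_{j1}U_j=t\alpha$ and $w_2\sum_jf_{j2}U_j+Yq=t\alpha$. Hence
$$Yq=t\alpha(1-e^u)-2bw_2(U_1+U_2-2U_3).$$
For $j=2,3$ we have $(p_j/p_1)^{\gamma-1}=1+O(\sigma)$, and $w_2p_1^{\gamma-1}=O(p_4)$. Together with (A.7) and (A.8), this gives $w_2(U_j-U_1)=O\{\sigma(t+h+\omega/\varepsilon)\}$. By (A.11),
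$$q=\frac\alpha Y\big[t(1-e^u)+O\{\sigma(t+h+|q|)\}\big].$$
Consequently $|q|=O(t+\sigma h)$ and $\omega=O(t+h)$.

Let $G=t\alpha/Y$, so $0\le G\le10/7$. Since $(e^u-1)/u\in[0.99,1.01]$, we have $|u+G(1-e^u)|\le(1-G/3)|u|$. Thus
$$|u'|\le(1-G/3)|u|+CG\varepsilon^3+C\sigma h\le\max(|u|,3C\varepsilon^3)+C\sigma h .$$
By (A.4),
$$|u'|=O(\varepsilon^3)\quad\text{after every early step.}\tag{A.12}$$

We also need to bound $\kappa_1$. Put $\xi_i=\zeta_i-\zeta_0$. By (A.10), $\xi_i=-h\ell_4+O(t+h)$ for $i=1,2$, and so $p_4\max(1,e^{\xi_i})=O(1)$. Now
$$\kappa_1\le\sum_{i=1,2}\nu_{1i}(e^{\xi_i}-1-\xi_i),\qquad e^\xi-1-\xi\le|\xi|\max(1,e^\xi).$$
It follows that
$$\gamma\kappa_1=O\{bh|E_4|+\gamma b(t+h)\}=O(\varepsilon\alpha L+\varepsilon t+\sigma h/\varepsilon).\tag{A.13}$$

**Step 3: Late steps.** Now $\Lambda/\gamma=O(L/\Gamma)=o(1)$. Hence $p_4=1+o(1)$, and (A.11) gives
$$\omega=O\{|q|+(t+h\Lambda)/\gamma\}.$$
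As a function of $q$, the quantity $\kappa_4$ is convex and vanishes with its derivative at $0$. Its second derivative is bounded below on $[-1,1]$. Thus $\kappa_4\ge c\min(q^2,|q|)$.

On the other hand, (A.3) and (A.9) give
$$\kappa_4\le\ell_4'-\ell_4+h\ell_4+O\{(t+h+|q|)/\gamma\}.$$
By (A.5) at the new iterate, the right side is at most $o(1)(1+|q|)$. Therefore $|q|\le1$. Absorbing the term $|q|/\gamma$ by the arithmetic–geometric mean inequality, we get
$$cq^2\le\ell_4'-\ell_4+O\{(t+h\Lambda)/\gamma+\gamma^{-2}\}.\tag{A.14}$$
Furthermore, $\kappa_1=O(b\omega^2)=O\{b(q^2+\Lambda^2/\gamma^2)\}$ and $\Lambda^2/\gamma=o(1)$. Since $b=\varepsilon\alpha$ and $\kappa_4\ge cq^2$,
$$\gamma\kappa_1\le\alpha\gamma\kappa_4+O(\varepsilon\alpha).\tag{A.15}$$

Suppose now that the late step is automatic. Since $x(1-\log x)\le1$, equation (A.2) gives
$$t\sum_jx_j-\sum_jx_jE_j(t+\delta_j)=2h\sum_jx_j(1-E_j)\le8h .$$
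Let $X=x_1+x_2+x_3=S\{1+O(\alpha)\}$. By (A.6), $x_j|E_j|(1+\sigma)=O(1)$ for $j=2,3$. Equations (A.7) and (A.8), with $E_j\le\log X$ for $j\le3$, then yield
$$\sum_{j\le3}x_jE_j(t+\delta_j)\le t\log X+O(\alpha t+h+\omega/\varepsilon).$$
By (A.9), the term $j=4$ is $O\{\alpha\Lambda(t+h+\omega)\}$. As $X-\log X\ge1$ and $\alpha\Lambda=o(1)$, we obtain $t=O(h+\omega/\varepsilon)$. Substituting the bound on $\omega$ gives
$$t=O(h+|q|/\varepsilon)\quad\text{for every late automatic step.}$$

Let $T=\sum_{\rm late}|q|$. The late steps are consecutive, so the terms $\ell_4'-\ell_4$ in (A.14) sum to at most $O(L/\Gamma)$. Sum (A.14), using the last display for automatic steps and $t\le1$ for the others. By (A.4), the Cauchy–Schwarz inequality and (6),
$$T^2\le N\sum_{\rm late}q^2\le\frac{CN}\Gamma\Big(L+N_0+\frac T\varepsilon\Big)\le C\varepsilon^5+o(1)\,T .$$
Hence $T\le\varepsilon^2/2$. With (A.12), this proves $|u|\le\varepsilon^2$ at the new iterate. It also gives $\sum_{\rm late}\omega=O(\varepsilon^2)$.

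**Step 4: The bound on $x_4$.** Assign to each step the error
$$\chi=\varepsilon\Big(\beta h+\frac h\gamma+\frac{hL}\gamma e^{-L/\gamma}+\alpha L\Big)+\begin{cases}\sigma h/\varepsilon&\text{if it is early,}\\ \omega/\varepsilon&\text{if it is late.}\end{cases}$$
By (A.4) and Step 3, $\sum\chi=O(\varepsilon)$.

If $E_4\le0$, then $x_4\ge\alpha$ implies $(\alpha/x_4)\,p_4|\ell_4|\le(L/\gamma)e^{-L/\gamma}$. If $E_4>0$, the same quantity is $O(\alpha)$. Therefore (A.9), together with (A.11) and $|q|=O(t+\sigma h)$ for early steps, gives
$$\delta_4\ge t(e^{-r}-1)-O(\chi),\qquad r:=\log\frac{x_4}{(2-C\varepsilon)\alpha},$$
for a suitable $C$. Apply (A.3) in three cases.

- If $r\le0$, then $r'\ge r-O(\chi)$.
- If $r>0$ and $E_4\le-L/2$, then $r'\ge(1-t)r+h^2L/2-h-O(\chi)\ge-1/(2L)-O(\chi)$.
- If $E_4>-L/2$, then $E_4'\ge-L/2-3$, so $r'>0$.

Initially $r\ge0$. Hence $r\ge-O(\varepsilon)$ at the new iterate, and so $x_4\ge3\alpha/2$.

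**Step 5: The bounds on $E_1$.** Equation (A.8) now reads
$$\delta_1=t(\mu e^{-E_1}-1)+\vartheta+O(\varepsilon t+\chi),\qquad \mu:=(1-2\alpha)x_1/S\in[1/4,2].$$
If $E_1\le-2$, then (A.3) gives $E_1'\ge E_1-O(\chi)$. Otherwise it gives $E_1'\ge-5-O(\chi)$. Thus $E_1\ge-6$ at the new iterate.

For the upper bound, put $\widetilde E=E_1-\alpha E_4=E_1+o(1)$. By (A.13), (A.15) and the bound on $\delta_4$ in Step 4,
$$\gamma\kappa_1-\alpha(\delta_4+\gamma\kappa_4)\le O(\varepsilon t+\chi).$$
Hence (A.3) gives
$$\widetilde E'\le(1-h^2)\widetilde E+(1+h)\,t\,(2e^{-E_1}-1/2)+16\beta h+O(\chi).$$
The first two terms total at most $\widetilde E$ if $\widetilde E\ge3$, and at most $3+4e^6$ otherwise. By (A.4), the new iterate has $E_1\le3+4e^6+96+1<2000$. This completes the induction.

**Step 6: Conclusion.** By (A.6), $p_3<p_2$ at every iterate. Both estimators therefore have $\pi_3\le\pi_2$, and Lemma 1(a) applies, with $ns=\varepsilon^2k$.

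Finally, $\mathcal K\le a\cdot z-\log\max_jp_j$, and Jensen's inequality gives $a\cdot z-\widehat{\mathcal K}\le\log\sum_j\widehat\pi_jp_j$. By Lemma 1(b),
$$\widehat{\mathcal K}-\mathcal K\ge\widehat\pi_3(1-p_3/p_1)\ge s/20.\qquad∎$$

*Proof of Corollary 3.* The statement for (5) follows from Theorem 2 and (1).

For the normal case, fix $n$. We first show that the strict loglikelihood bounds of Theorem 2 persist for all nonnegative matrices sufficiently close to (5). If not, there are violating runs for a sequence of matrices converging to (5).

By (6) the lengths of these runs are bounded. Along a subsequence, the length, the set of automatic steps and the index of the violating iterate are constant, and all pairs $(t,h)$ converge. The iterates and the loglikelihood differences depend continuously on the matrix and on these pairs. Admissibility and (4) are closed conditions. The limit is therefore a violating run for (5), a contradiction.

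Choose such a nearby matrix $(\widetilde f_{ji})$ with positive entries. Let $\boldsymbol\theta_1,\dots,\boldsymbol\theta_4$ be the vertices of a regular tetrahedron centered at the origin of $\mathbb R^3$. There are points $\mathbf y_i$ with
$$\boldsymbol\theta_j\cdot\mathbf y_i=\log\widetilde f_{ji}-\tfrac14\sum_{j'}\log\widetilde f_{j'i}\qquad(j=1,\dots,4).$$
The normal likelihood matrix at these points is $(\widetilde f_{ji})$ with rescaled columns. ∎

### A.4 Proofs of the Upper Bounds

We first collect estimates valid for any problem. Let $R=\sum_jx_j\nu_j-a$ be the residual, which is zero at (2), and let $\lambda=1+\log m$. Let $V_j(\xi)$ be the variance of the coordinates of $\xi$ under $\nu_j$. Define
$$B(\xi)=\sum_jx_j\{(\gamma\nu_j\cdot\xi)^2+\gamma V_j(\xi)\},\qquad \rho=\sup_{\xi\ne0}\frac{|\gamma R\cdot\xi|}{B(\xi)^{1/2}} .$$
Suppose that $\|R\|_1\le\min(a_{\min}/2,1/4)$, where $a_{\min}=\min_ia_i$. Then $|\sum_jx_j-1|\le1/4$, so
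$$A:=\sum_jx_j(1-E_j)\ge1/2 .$$
Splitting the sum at $x_j=m^{-2}$ gives $\sum_jx_jE_j^2=O(\lambda^2)$. Also,
$$B(\xi)\ge\gamma\sum_{i,j}x_j\nu_{ji}\xi_i^2\ge\gamma a_{\min}\|\xi\|_\infty^2/2.\tag{A.16}$$

**Size of a step.** Multiplying (A.1) by $\gamma\zeta_i$ and summing over $i$ gives
$$h\sum_jx_jE_j\delta_j=\sum_jx_j\{\delta_j^2+\gamma V_j(\zeta)\}+t\gamma R\cdot\zeta.\tag{A.17}$$
Equivalently, $B(\zeta)=-h\sum_jx_jE_j\gamma\nu_j\cdot\zeta-t\gamma R\cdot\zeta$. By the Cauchy–Schwarz inequality,
$$B(\zeta)^{1/2}+\Big(\sum_jx_j\delta_j^2\Big)^{1/2}=O(\lambda|h|+t\rho).\tag{A.18}$$

**The new residual.** Put
$$D_{ji}=\delta_j+\zeta_i-\nu_j\cdot\zeta,\qquad Q_j=h\gamma\nu_j\cdot\zeta+(\gamma'-1)\kappa_j .$$
By (A.3), $x_j'\nu_{ji}'=x_j\nu_{ji}e^{D_{ji}+Q_j}$. Hence (A.1) gives
$$R_i'=(1-t)R_i+\sum_jx_j\nu_{ji}\big(e^{D_{ji}+Q_j}-1-D_{ji}\big).\tag{A.19}$$
Suppose that $0\le h\le1$, $\gamma\|\zeta\|_\infty^2\le1/4$ and $\gamma|\nu_j\cdot\zeta|\le1$ for all $j$. Then $\kappa_j\le V_j(\zeta)$, $Q_j=O(1)$, and $D_{ji}$ is bounded above by a constant. The last factor in (A.19) is therefore $O(D_{ji}^2+|Q_j|)$, and
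$$\|R'-(1-t)R\|_1=O\{B(\zeta)+\lambda^2h^2\}.\tag{A.20}$$

**Accuracy of the candidate.** The fitted values of $\pi^\dagger$ are $(a_i+R_i)/(w_i\sum_jp_j^{\gamma-1})$. Jensen's and Hölder's inequalities give
$$\frac{l(\widehat\pi)-l(\pi^\dagger)}n\le\log\max_jp_j+\log\sum_jp_j^{\gamma-1}-\sum_ia_i\log\Big(1+\frac{R_i}{a_i}\Big)\le\frac{\log m}\gamma+4\|R\|_1.\tag{A.21}$$
For $R=0$, this is the estimate underlying Lemma 10 of PBL.

*Proof of Theorem 4.* We prove by induction that $\|R\|_1\le\eta:=C_1\lambda^2t$. Here $C_1$ is a large absolute constant, and the constant $c$ in the definition of $t$ is then chosen small. While $\gamma\le4n\lambda/\tau$, (A.16) gives
$$\rho\le\eta\sqrt{2n\gamma}=O(C_1c\lambda^{-3}),$$
so $\lambda^3\rho$ is as small as we wish.

The system (3)–(4) is nonsingular. Indeed, if $t=0$, then (A.2) and (A.17) give $-2Ah^2\ge0$, so that $h=0$ and $\zeta=0$.

For our value of $t$, (A.2) and (A.18) give $|t-2h|=O(\lambda^2|h|+\lambda\rho t)$. Hence $t=O(\lambda^2|h|)$ and $B(\zeta)^{1/2}=O(\lambda|h|)$. By (A.17),
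$$h(t-2h)A\ge-t\rho B(\zeta)^{1/2}\ge-C\lambda^3\rho h^2\ge-Ah^2 .$$
Thus $ht\ge h^2$, and
$$t/(C\lambda^2)\le h\le t.\tag{A.22}$$

By (A.16), $\gamma\|\zeta\|_\infty=O(\lambda t\sqrt{n\gamma})\le1/2$. So (A.20) applies, and
$$\|R'\|_1\le(1-t)\eta+C\lambda^2t^2\le\eta .$$
This closes the induction.

Any fraction of the step is an automatic step with smaller $t$, so $\|R\|_1\le\eta$ along the whole segment. The derivative of $\mathcal K$ along it is therefore at least
$$\frac h{8\gamma}-\eta\|\zeta\|_\infty\ge\frac h\gamma\Big\{\frac18-C\lambda\eta\sqrt{n\gamma}\Big\}>0 .$$
The number of steps follows from (A.22). At the final iterate, (A.21) bounds the loss in loglikelihood by $\tau/2+4n\eta\le\tau$. ∎

*Proof of Theorem 5.* Stop when $\gamma$ first exceeds $3n/\tau$, which takes $O(\sqrt n\log n)$ steps. We prove by induction that
$$\rho\le h,\qquad \|R\|_1\le C_1h^2\le\alpha/2 .$$

Under these hypotheses, $p_4\le2$ and some $x_j$ with $j\le3$ is at least $1/6$. Hence $w_0\ge1/7$, and $p_1,p_2,p_3$ agree within a factor $1+O(b)$. Since $\gamma b$ is bounded in terms of $\tau$, each of $x_1,x_2,x_3$ exceeds $\alpha$ for large $n$. The two rare coordinates of $R$ give $x_4\ge3\alpha/2-O(b)\ge\alpha$.

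By (A.18), $B(\zeta)$ and $\sum_jx_j\delta_j^2$ are $O(h^2)$. Using $x_j\ge\alpha$ and (A.16), we get
$$|\delta_j|+\gamma|\nu_j\cdot\zeta|+\sqrt\gamma\,\|\zeta\|_\infty=O(c_0).$$
Thus (A.20) gives $\|R'\|_1\le C_1h^2$.

To bound $\rho'$, write the last factor in (A.19) as $\varphi_j+O(c_0|\zeta_i-\nu_j\cdot\zeta|)$, where
$$\varphi_j=e^{\delta_j+Q_j}-1-\delta_j=O\big[c_0\{|\delta_j|+\gamma|\nu_j\cdot\zeta|+(\gamma V_j(\zeta))^{1/2}\}\big].$$
The Cauchy–Schwarz inequality and (A.16) yield $|\gamma R'\cdot\xi|\le Cc_0hB(\xi)^{1/2}$ for every $\xi$.

Moreover, $x_j'/x_j=1+O(c_0)$ and $\nu_{ji}'/\nu_{ji}=1+O(c_0/\sqrt\gamma)$. The latter implies
$$\gamma^2\{(\nu_j'-\nu_j)\cdot\xi\}^2\le Cc_0^2\gamma\sum_i\nu_{ji}'\xi_i^2 .$$
Hence $B(\xi)\le CB'(\xi)$, and $\rho'\le Cc_0h\le h$. This closes the induction.

The same estimates apply to the remainder in (A.19) for any fraction of the step. Thus $\gamma R\cdot\zeta=O(h^2)$ along the segment, and the derivative of $\mathcal K$ along it is at least $\{h/8-O(h^2)\}/\gamma>0$.

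Finally, (A.21) bounds the loss in loglikelihood by $(\tau\log4)/3+4C_1c_0^2k$. This is at most $\tau$ when $c_0$ is small. ∎
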